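# Convex Stochastic Programming with Wasserstein Robust Constraints: The Order of the Smallest Safe Radius

Claude

*Autonomous unpublished manuscript*

**Abstract**

A data-driven distributionally robust program is safe whenever its Wasserstein ball contains the true distribution, but this can require a radius that decays very slowly in the sample size $N$. We determine how much smaller the radius may be when the program is convex in $n$ decision variables and has arbitrarily many constraints. The results hold for every compact metric support, every finite order $p\ge1$, every $N$ and every confidence level of at least $15/16$. Consider the smallest radius at which the robust optimal value bounds the true one, uniformly over programs and distributions. Up to an absolute constant, it equals the radius needed to cover distributions with only $n+1$ atoms. For $n\ge2$ the same principle governs feasibility, with constants depending only on $p$. Exact feasibility for $K$ linear constraints corresponds to $n+\log K$ atoms. Feasibility within a small distance $\delta$, for any family of convex constraints on the unit ball, corresponds to $n\log(1/\delta)$ atoms. On $[0,1]^m$, for $m\ne2p$, $n\le N$ and fixed confidence, the first radius has exact order $(n/N)^{1/(2p)}n^{-1/\max\{m,2p\}}$. The upper bounds extend to light-tailed distributions on $\mathbb R^m$.

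**Keywords** Distributionally robust optimization · Wasserstein distance · Semi-infinite programming · Finite sample guarantee · Curse of dimensionality

**Mathematics Subject Classification** 90C15 · 90C34 · 90C25

## 1 Introduction

Many stochastic programs have infinitely many expectation constraints. A standard example is optimization under second-order stochastic dominance [1]. When only $N$ samples are available, each constraint can be imposed for all distributions in a Wasserstein ball around the empirical distribution. Mei, Chen, Ji, Xu and Liu [2] studied this model for a general order $p$, building on [3]. Solution methods for dominance constraints were developed in [4,5].

The main modelling decision is the radius. In [2,3] it is chosen so that the ball contains the true distribution with high probability. A robustly feasible decision is then truly feasible, and the robust optimal value bounds the true one from above. By [6], this choice leads to a radius of order $N^{-1/\max\{m,2p\}}$ for $m$-dimensional data when $m\neq 2p$. The natural question is whether the guarantees need such a large ball.

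Smaller balls are known to suffice in several settings. Blanchet, Kang and Murthy [7] calibrate the radius asymptotically through the distance to the distributions that satisfy the true optimality conditions. A related distance with infinitely many moment conditions is studied in [8]. Finite sample results were obtained for linear prediction in [9], under transportation inequalities in [10], and for smooth losses in [11].

The closest result we know is that of Le and Malick [12]. For a compact class of continuous losses with finite Dudley entropy and a nondegeneracy condition, they show that a radius $\epsilon$ with $\epsilon^p$ of order $N^{-1/2}$ suffices. Their constant depends on the entropy of the class and on the unknown distribution. These results do not identify the smallest radius that is valid for all programs of a given size. Moreover, an arbitrary family of constraints satisfies no entropy bound.

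This paper differs from the works above in three respects.

First, we characterize the smallest radius up to an absolute constant, on every compact support and for every sample size. As far as the optimal value is concerned, a convex program with $n$ variables needs the same radius as a distribution with $n+1$ atoms (Theorem 1). No Slater condition is used, the index set of the constraints is arbitrary, and the integrands need not be continuous in the data. On $[0,1]^m$ with $p=1$, $m\ge3$ and $n\le N$, the radius at a fixed confidence level has order
$$n^{1/2-1/m}\,N^{-1/2}.$$
This joins the parametric rate at $n=1$ to the rate $N^{-1/m}$ at $n=N$.

Second, we determine what the constraints cost when the decision itself must be feasible. For $n\ge2$, the number of atoms becomes $n+\log K$ for exact feasibility with $K$ linear constraints. It becomes $n\log(1/\delta)$ for feasibility within a small distance $\delta$ with arbitrarily many convex constraints. Both statements come with matching lower bounds (Theorem 2).

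Third, we show where no improvement is possible. The ball must contain the true distribution if convexity is dropped, or if exact feasibility is demanded for countably many linear constraints in two variables (Theorem 3).

That the number of decision variables should matter is familiar from the scenario approach [13] and from empirical likelihood [14]. Our reduction to $n+1$ functions is a nonsmooth version of the use of optimality conditions in [7,14]. Our upper bound combines transport between the cells of a partition, as in [6], with Anderson's way of turning a confidence band into a bound on a mean [15].

We use the following notation. The support $(\Xi,d)$ is a compact metric space of diameter $D>0$, except in Sect. 4.2, where it is a closed subset of $\mathbb R^m$. The set of distributions on $\Xi$ with finite $p$-th moment is $\mathcal P_p(\Xi)$, and $\|\cdot\|$ is the Euclidean norm. Throughout,
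$$1\le p<\infty,\qquad N\ge1,\qquad 0<\beta\le 1/16,\qquad L=\log(1/\beta).$$
In Sects. 2 and 3, $C$ denotes an absolute constant that may change from line to line. A statement holds with probability at least $1-\beta$ if it holds on a measurable event of at least that probability.

## 2 Data-driven Robust Programs and Their Safe Radii

Consider the problem
$$\text{(SP)}\qquad \min_{z\in Z_0}\ f(z):=\mathrm E_P[f(z,\xi)]\quad\text{s.t.}\quad \mathrm E_P[h(\eta,z,\xi)]\le0,\quad\forall\eta\in\Gamma,$$
where $Z_0\subset\mathbb R^n$ is nonempty, compact and convex, and $\Gamma$ is an arbitrary set. Call a Borel function $v$ on $\Xi$ *admissible* if $|v(\xi)|\le c(1+d(\xi,\xi_0)^p)$ for some $c$ and $\xi_0$. For compact $\Xi$, this just means that $v$ is bounded. All programs in this paper satisfy the following assumption.

**Assumption 1** Each integrand $g\in\{f\}\cup\{h(\eta,\cdot,\cdot):\eta\in\Gamma\}$ is continuous in $z$ and Borel in $\xi$, and $\sup_{z\in Z_0}|g(z,\cdot)|$ is admissible.

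No uniformity in $\eta$ is required. A program is *convex* if all its integrands are convex in $z$, and *linear* if they are affine in $z$.

Let $W_p$ be the Wasserstein distance of order $p$, and let $\mathcal B(R,\epsilon)\subset\mathcal P_p(\Xi)$ be the closed ball of radius $\epsilon$ around $R$. Let $\widetilde P_N$ be the empirical distribution of $N$ independent samples from $P$, and put
$$\widetilde{\mathrm E}(v)=\sup_{Q\in\mathcal B(\widetilde P_N,\epsilon)}\mathrm E_Q[v].$$
The robust counterpart of (SP), as in [2], is
$$\text{(RP)}\qquad \min_{z\in Z_0}\ \widetilde f_N(z):=\widetilde{\mathrm E}(f(z,\cdot))\quad\text{s.t.}\quad \widetilde{\mathrm E}(h(\eta,z,\cdot))\le0,\quad\forall\eta\in\Gamma.$$
The optimal values are denoted by $J^*$ and $\widetilde J_N^*$, with the value $+\infty$ for an infeasible problem. We study two guarantees.

- $(\mathrm V)$: $J^*\le\widetilde J_N^*$.
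- $(\mathrm F_\delta)$: every feasible point $z$ of (RP) is within distance $\delta$ of a feasible point $z'$ of (SP) with $f(z')\le\widetilde f_N(z)$.

Both hold, with $\delta=0$, when the ball contains $P$. Both are preserved when $\epsilon$ increases.

**Definition 1** A deterministic radius is *safe* for a guarantee and a class of programs if, for every $P$ and every program in the class, the guarantee holds with probability at least $1-\beta$. The infimum of the safe radii is denoted by

- $\epsilon^{\rm val}(n)$ for $(\mathrm V)$ and convex programs in $n$ variables;
- $\epsilon^{\rm lin}(n,K)$ for $(\mathrm F_0)$ and linear programs in $n$ variables with $|\Gamma|\le K$;
- $\epsilon^{\rm app}(n,\delta)$ for $(\mathrm F_\delta)$ and convex programs with $Z_0$ contained in the unit ball of $\mathbb R^n$.

We will compare these radii with a quantity that involves no optimization problem.

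**Definition 2** For an integer $k\ge2$, let $\rho_k=\rho_k(\beta)$ be the smallest $\epsilon$ such that
$$P^N\{W_p(P,\widetilde P_N)\le\epsilon\}\ge1-\beta$$
for every $P$ supported on at most $k$ points of $\Xi$.

Recall that $W_p^p$ is jointly convex. For compact $\Xi$, the distance $W_p$ metrizes weak convergence, so balls are convex and weakly compact. We also need the inequality
$$W_p(P,Q)\le\frac p\lambda\,W_p\big(P,(1-\lambda)P+\lambda Q\big),\qquad0<\lambda\le1. \tag{1}$$
It follows from the triangle inequality, because convexity gives
$$W_p((1-\lambda)P+\lambda Q,Q)\le(1-\lambda)^{1/p}W_p(P,Q)\le(1-\lambda/p)W_p(P,Q).$$

Changing one sample changes $W_p^p(P,\widetilde P_N)$ by at most $D^p/N$. Hence the bounded differences inequality [16] gives, for either sign and all $t\ge0$,
$$P^N\big\{\pm\big(W_p^p(P,\widetilde P_N)-\mathrm EW_p^p(P,\widetilde P_N)\big)\ge D^pt\big\}\le e^{-2Nt^2}. \tag{2}$$

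**Lemma 1** *The following statements hold, even for $\beta\le1/8$.*

*(a) $D^p\min\{1,\sqrt{L/N}\}\le8\rho_2^p$.*

*(b) If $P$ is supported on at most $k$ points, then $\mathrm EW_p^p(P,\widetilde P_N)\le6\rho_k^p$. Moreover, $\rho_k(\beta/2)^p\le14\rho_k(\beta)^p$.*

*(c) If $\Xi$ contains $k$ points at mutual distance at least $r$, then $r^p\min\{1,\sqrt{k/N}\}\le48\rho_k^p$.*

*Proof* (a) Choose $x,y$ with $d(x,y)=D$. Put $t=\frac18\min\{1,\sqrt{L/N}\}$ and $P_\pm=(\frac12\pm t)\delta_x+(\frac12\mp t)\delta_y$. Their Kullback–Leibler divergence is at most $16t^2$. For the event $E=\{\widetilde P_N(\{x\})\le1/2\}$, the Bretagnolle–Huber inequality [17, Chap. 2] gives
$$P_+^N(E)+P_-^N(E^c)\ge\tfrac12e^{-16Nt^2}\ge\tfrac12\beta^{1/4}>2\beta.$$
So for one of the two distributions, $W_p^p(P,\widetilde P_N)\ge D^pt$ with probability greater than $\beta$.

(b) The event $\{W_p^p(P,\widetilde P_N)\le\rho_k^p\}$ has probability at least $1/2$. By (2) and (a), the mean is at most $\rho_k^p+D^p\sqrt{\log2/(2N)}\le6\rho_k^p$. Next, $\log(2/\beta)\le2L$. So by (2), with probability at least $1-\beta/2$, the excess over the mean is at most $D^p\min\{1,\sqrt{L/N}\}\le8\rho_k^p$.

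(c) Let $P$ be uniform on the $k$ points. Then $W_p^p(P,\widetilde P_N)$ is at least $r^p$ times the total variation distance. A binomial variable $X$ with parameters $N$ and $1/k$ has variance $\sigma^2\ge N/(2k)$ and fourth central moment at most $\sigma^2+3\sigma^4$. By Hölder's inequality,
$$\mathrm E|X-\mathrm EX|\ge\frac{\sigma^3}{\sqrt{\sigma^2+3\sigma^4}}\ge\tfrac12\min\{\sigma,\sigma^2\}.$$
The expected total variation distance equals $\frac k{2N}\mathrm E|X-\mathrm EX|$, which is at least $\frac18\min\{1,\sqrt{k/N}\}$. Now apply (b). ∎

## 3 The Smallest Safe Radius

We first show that a small ball overestimates all expectations in a few finite-dimensional spaces of functions. We then reduce the guarantees to this property and construct programs that give matching lower bounds.

Call a radius $\epsilon$ *$(n,K)$-dominating* for $P$ if the following holds. Whenever $\mathcal V$ is a fixed union of at most $K$ linear spaces of admissible functions, each of dimension at most $n+1$, with probability at least $1-\beta$ we have
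$$\widetilde{\mathrm E}(v)\ge\mathrm E_P[v],\qquad\forall v\in\mathcal V. \tag{3}$$

**Lemma 2** (*Domination*) *There is an absolute constant $C_0$ such that, for every integer $k\ge2$ and every $P$, any radius*
$$\epsilon\ge C_0\Big(1+\frac{n+1+\log K}{k}\Big)^{1/2}\rho_k$$
*is $(n,K)$-dominating.*

*Proof* Take $C_0\ge1$. If $\Xi$ has at most $k$ points, the ball contains $P$ with probability at least $1-\beta$, and we are done. Assume otherwise, and put $s=n+1+\log K$.

*Step 1: A partition.* Choose $x_1$ arbitrarily, and let $x_{j+1}$ be a point farthest from $\{x_1,\dots,x_j\}$. Let $r>0$ be the distance from $x_k$ to its predecessors. Then $x_1,\dots,x_k$ are at mutual distance at least $r$, and every point of $\Xi$ is within $r$ of one of them.

Let $\pi$ be a Borel map sending each point to a nearest $x_j$, and let $A_j=\pi^{-1}(x_j)$. Denote by $R$ and $\widetilde R_N$ the images of $P$ and $\widetilde P_N$ under $\pi$. By Lemma 1(b), with probability at least $1-\beta/2$,
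$$W_p^p(R,\widetilde R_N)\le14\rho_k^p. \tag{4}$$

*Step 2: A uniform estimate.* For $v\in\mathcal V$, define
$$\bar v_j=\sup_{A_j}v,\qquad g_v=\sum_{j=1}^k\bar v_j\mathbf 1_{A_j}-v\ \ge0.$$
Every set $\{g_v>t\}$ is the positivity set of a function in one of at most $K$ linear spaces, each of dimension at most $q=n+1+k$. The positivity sets of one such space have Vapnik–Chervonenkis (VC) dimension at most $q$ [18]. If the union of these classes shatters $\ell\ge q$ points, Sauer's lemma gives $2^\ell\le K(e\ell/q)^q$. Its VC dimension is therefore at most $C(k+s)$.

For a class of VC dimension $\nu\ge1$, the expected supremum of $|\widetilde P_N(A)-P(A)|$ is at most $C\sqrt{\nu/N}$ [19, Theorem 8.3.23]. Here the supremum can be taken over a countable subclass, because the spaces consist of bounded functions and contain the constants. Adding the bounded differences inequality, we obtain with probability at least $1-\beta/2$
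$$\widetilde P_N\{g_v>t\}\le P\{g_v>t\}+\tau,\qquad\forall v\in\mathcal V,\ t\ge0, \tag{5}$$
where $\tau=\min\{1,C\sqrt{(k+s+L)/N}\}$.

*Step 3: A transport plan.* Suppose that (4) and (5) hold, and fix $v\in\mathcal V$ and $\zeta>0$. Let $\mu\le\widetilde P_N$ be a part of $\widetilde P_N$ of mass $\tau$ that carries the largest values of $g_v$. By (5),
$$(\widetilde P_N-\mu)\{g_v>t\}=\big(\widetilde P_N\{g_v>t\}-\tau\big)_+\le P\{g_v>t\}.$$
Integrating over $t\ge0$ gives
$$\int g_v\,d(\widetilde P_N-\mu)\le\mathrm E_P[g_v]. \tag{6}$$

Choose $y_j\in A_j$ with $g_v(y_j)\le\zeta$. Construct random variables $X\sim\widetilde P_N$, $I\in\{0,1\}$ and $J\in\{1,\dots,k\}$ such that $\Pr\{X\in\cdot,\,I=1\}=\mu$ and $(\pi(X),x_J)$ is an optimal coupling of $\widetilde R_N$ and $R$. Set
$$Y=\begin{cases}X,&\text{if }I=0\text{ and }\pi(X)=x_J,\\ y_J,&\text{otherwise,}\end{cases}$$
and let $Q$ be the law of $Y$.

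Since $Y\in A_J$, we have $Q(A_j)=P(A_j)$ for all $j$. Since $g_v\ge0$, inequality (6) gives $\mathrm E_Q[g_v]\le\mathrm E_P[g_v]+\zeta$. Therefore
$$\mathrm E_Q[v]=\sum_j\bar v_jP(A_j)-\mathrm E_Q[g_v]\ge\mathrm E_P[v]-\zeta.$$

If $\pi(X)\ne x_J$, then $d(X,Y)\le d(\pi(X),x_J)+2r\le3d(\pi(X),x_J)$. Otherwise $d(X,Y)\le2rI$. Hence
$$W_p^p(\widetilde P_N,Q)\le3^pW_p^p(\widetilde R_N,R)+(2r)^p\tau.$$
By Lemma 1(a) and (c),
$$r^p\tau\le C\sqrt{1+s/k}\;r^p\min\{1,\sqrt{k/N}\}+CD^p\min\{1,\sqrt{L/N}\}\le C\sqrt{1+s/k}\;\rho_k^p.$$
Together with (4), this gives $W_p^p(\widetilde P_N,Q)\le C3^p\sqrt{1+s/k}\,\rho_k^p$. Taking $p$-th roots shows that $Q$ lies in the ball for a suitable absolute $C_0$. Letting $\zeta\downarrow0$ proves (3). ∎

The next lemma removes the dependence on $\Gamma$. Its proof does not use compactness of $\Xi$.

**Lemma 3** (*Reduction to finitely many functions*) *Fix $P$ and $\epsilon$. Each of the following conclusions holds with probability at least $1-\beta$.*

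*(a) If $\epsilon$ is $(n,K)$-dominating, then $(\mathrm V)$ holds simultaneously for any $K$ given convex programs in $n$ variables.*

*(b) If $\epsilon$ is $(n,K+1)$-dominating, then $(\mathrm F_0)$ holds for any given linear program in $n$ variables with at most $K$ constraints.*

*(c) If $0<\delta\le1$ and $\epsilon$ is $(n,\lfloor(5/\delta)^n\rfloor)$-dominating, then $(\mathrm F_\delta)$ holds for any given convex program with $Z_0$ in the unit ball of $\mathbb R^n$.*

*Proof* (a) Consider one program and a real number $t<J^*$. At each $z\in Z_0$, at least one of the continuous functions $f(z)-t$ and $\mathrm E_P[h(\eta,z,\xi)]$, $\eta\in\Gamma$, is positive. By compactness, finitely many of them suffice. The minimax theorem then yields a convex combination $F(z,\xi)$ of $f(z,\xi)-t$ and finitely many $h(\eta,z,\xi)$ such that $\mathrm E_P[F(z,\xi)]>0$ on $Z_0$.

For $\lambda>0$, consider the Moreau envelope
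$$F_\lambda(z,\xi)=\min_{y\in Z_0}\Big\{F(y,\xi)+\frac{\|z-y\|^2}{2\lambda}\Big\}.$$
It is Borel in $\xi$, and convex and differentiable in $z\in\mathbb R^n$. Its gradient is bounded on bounded sets of $z$, uniformly in $\xi$. On $Z_0$ it increases to $F$ as $\lambda\downarrow0$. By Dini's theorem, we can fix $\lambda$ so that $\mathrm E_P[F_\lambda(z,\xi)]>0$ on $Z_0$. Let $\bar z$ minimize this expectation over $Z_0$, and put
$$\ell(z,\xi)=F_\lambda(\bar z,\xi)+\nabla_zF_\lambda(\bar z,\xi)^{\mathrm T}(z-\bar z).$$
Convexity gives $\ell\le F$ on $Z_0\times\Xi$. Optimality of $\bar z$ gives $\mathrm E_P[\ell(z,\xi)]>0$ on $Z_0$. All functions $\ell(z,\cdot)$ lie in one space $V$ of admissible functions with $\dim V\le n+1$.

Suppose that (3) holds on $V$. If $z$ were feasible for (RP) with $\widetilde f_N(z)\le t$, we would have
$$0<\mathrm E_P[\ell(z,\xi)]\le\widetilde{\mathrm E}(\ell(z,\cdot))\le\widetilde{\mathrm E}(F(z,\cdot))\le0.$$
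Hence $\widetilde J_N^*\ge t$.

For $K$ programs, choose levels $t_{ij}$ that increase strictly, as $j\to\infty$, to the true value of the $i$-th program. For each $j$, the above argument gives an event $E_j$ of probability at least $1-\beta$ on which the $i$-th robust value is at least $t_{ij}$ for every $i$. The event $\limsup_jE_j$ also has probability at least $1-\beta$, and on it $(\mathrm V)$ holds for all $K$ programs.

(b) For each of the at most $K+1$ integrands $g$, the functions $g(z,\cdot)$, $z\in Z_0$, span a space of dimension at most $n+1$. Apply (3).

(c) Cover $Z_0$ by at most $(5/\delta)^n$ closed balls of radius $\delta/2$. Apply (a) to the programs obtained by restricting $z$ to the nonempty intersections $Z_i$ of these balls with $Z_0$. If $z\in Z_i$ is feasible for (RP), the true optimal value on $Z_i$ is at most $\widetilde f_N(z)<\infty$. It is attained at some $z'\in Z_i$, and $\|z-z'\|\le\delta$. ∎

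We can now prove the main result.

**Theorem 1** (*Safe radius for the optimal value*) *There is an absolute constant $C$ such that, for every compact metric space $\Xi$, all $p\in[1,\infty)$, $n\ge1$, $N\ge1$ and $\beta\le1/16$,*
$$\rho_{n+1}\le\epsilon^{\rm val}(n)\le C\rho_{n+1}.$$
*The lower bound already holds for linear programs with $\Gamma=\emptyset$ and an objective that is Lipschitz in $\xi$.*

*Proof* The upper bound follows from Lemma 3(a) and Lemma 2 with $K=1$ and $k=n+1$.

For the lower bound, let $\epsilon<\rho_{n+1}$. There is a distribution $P$, supported on at most $n+1$ points, that the ball misses with probability greater than $\beta$. Unused variables can be added to a program, so we may assume that the support $S$ consists of $n+1$ points $x_0,\dots,x_n$.

Choose Lipschitz functions $\chi_1,\dots,\chi_n$ with $\chi_j(x_i)=\mathbf 1_{\{i=j\}}$. For $z\in Z_0=[-D,D]^n$, put $u_z=\sum_jz_j\chi_j$. These functions have a common Lipschitz constant $\Lambda$. Define
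$$f(z,\xi)=u_z(\xi)-\mathrm E_P[u_z]-(\Lambda+1)\,d(\xi,S). \tag{7}$$
Its expectation under $P$ vanishes for all $z$, so $J^*=0$.

Suppose that the ball misses $P$. It is convex and weakly compact, so a continuous function strictly separates it from $P$. By uniform approximation and rescaling, there is a 1-Lipschitz function $\varphi$ with $\varphi(x_0)=0$ and $\widetilde{\mathrm E}(\varphi)<\mathrm E_P[\varphi]$.

Take $z_j=\varphi(x_j)$, so that $u_z=\varphi$ on $S$. If $x\in S$ is nearest to $\xi$, then
$$f(z,\xi)\le\varphi(x)-d(\xi,x)-\mathrm E_P[\varphi]\le\varphi(\xi)-\mathrm E_P[\varphi].$$
Thus $\widetilde J_N^*\le\widetilde f_N(z)<0=J^*$, and $\epsilon$ is not safe. ∎

Combining this lower bound with Lemmas 2 and 3(a) for a general $k$ gives the comparison
$$\rho_{k'}\le\epsilon^{\rm val}(k'-1)\le C_0(1+k'/k)^{1/2}\rho_k,\qquad k,k'\ge2. \tag{8}$$

For the feasibility guarantees, we will attach one separating function to each constraint. This calls for a family of separating functions whose size does not grow with $N$. Put $\kappa=(674p^2)^{-p}$.

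**Lemma 4** (*Few separating functions*) *For every integer $k\ge2$ there are a distribution $P$, a radius $\epsilon\ge\rho_k/(336p)$, and a family $\Phi$ of at most $7^k$ Lipschitz functions with $\mathrm E_P[\varphi]=0$, such that with probability greater than $\beta$,*
$$\min_{\varphi\in\Phi}\widetilde{\mathrm E}(\varphi)\le-\kappa,\qquad\max_{\varphi\in\Phi}\widetilde{\mathrm E}(\varphi)\le1. \tag{9}$$

*Proof* Let $w=\rho_k(2\beta)$. By Lemma 1, $w>0$ and $\rho_k\le14w$. Choose $P$, supported on at most $k$ points, for which $W_p(P,\widetilde P_N)>w/2$ has probability greater than $2\beta$. Set $\epsilon=w/(24p)$ and $b=337p$. Then the event
$$12p\epsilon<W_p(P,\widetilde P_N)\le(b-1)\epsilon \tag{10}$$
has probability greater than $\beta$. We construct $\Phi$ so that (10) implies (9).

Let $\Delta$ be the set of distributions on the support of $P$, and let
$$\mathcal C=\{R-P:R\in\Delta,\ W_p(R,P)\le2\epsilon\}.$$
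This is a compact convex neighbourhood of zero in the space of signed measures of total mass zero on that support. The dimension of this space is less than $k$. Let $|\cdot|$ be the norm on it with unit ball $\mathcal C-\mathcal C$.

We claim that
$$R\in\Delta,\ |R-P|\le2\quad\Longrightarrow\quad W_p(P,R)\le12p\epsilon. \tag{11}$$
Indeed, write $R-P=2(R_1-R_2)$, where $R_1$ and $R_2$ are within $2\epsilon$ of $P$. The distribution $(P+2R_1)/3=(R+2R_2)/3$ is within $2\epsilon$ of both $P$ and $(R+2P)/3$. Now (1) with $\lambda=1/3$ proves (11).

Take a $1/3$-net $\mathcal N$ of the dual unit ball with at most $7^k$ elements. For $\ell\in\mathcal N$, let
$$H_\ell=\{R\in\Delta:\ell(R-P)\ge4/3\},\qquad U_\ell=\bigcup_{R\in H_\ell}\mathcal B(R,\epsilon),$$
and discard the indices with $H_\ell=\emptyset$. On the event (10), we have $|\widetilde P_N-P|>2$ by (11). Hence $\widetilde P_N$ belongs to some $H_\ell$.

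Since $\ell\le1$ on $\mathcal C$, every $R\in H_\ell$ satisfies $W_p(R,P)>2\epsilon$. Therefore $W_p(Q,P)>\epsilon$ for every $Q\in U_\ell$. The set $U_\ell$ is convex and weakly compact. So is the set of signed measures
$$G=\{P-\kappa(Q'-P):Q'\in\mathcal B(P,b\epsilon)\}.$$

These two sets are disjoint. Otherwise $P=\lambda Q+(1-\lambda)Q'$ with $Q\in U_\ell$, $Q'\in\mathcal B(P,b\epsilon)$ and $\lambda=1/(1+\kappa)\ge1/2$. Then (1) and convexity would give
$$W_p(P,Q)\le2p\,W_p\big(\lambda Q+(1-\lambda)Q',\,\lambda Q+(1-\lambda)P\big)\le2p\kappa^{1/p}b\epsilon=\epsilon,$$
a contradiction.

Both sets are bounded in total variation and consist of measures of total mass one. Strict separation and uniform approximation therefore give a Lipschitz function $\varphi_\ell$ with $\mathrm E_P[\varphi_\ell]=0$ and
$$\sup_{Q\in U_\ell}\mathrm E_Q[\varphi_\ell]<-\kappa\sup_{Q'\in\mathcal B(P,b\epsilon)}\mathrm E_{Q'}[\varphi_\ell]\le0.$$
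Rescale $\varphi_\ell$ so that the left side equals $-\kappa$. The second supremum is then at most $1$. On the event (10), the ball $\mathcal B(\widetilde P_N,\epsilon)$ lies in some $U_\ell$ and in $\mathcal B(P,b\epsilon)$. Thus $\Phi=\{\varphi_\ell\}$ satisfies (9). ∎

**Theorem 2** (*Safe radius for feasibility*) *There are an absolute constant $C$ and constants $c_p,\delta_p>0$, depending only on $p$, such that the following hold for every compact metric space $\Xi$, all $n\ge2$, $N\ge1$ and $\beta\le1/16$.*

*(a) For every integer $K\ge1$, with $k=\lceil n+\log K\rceil$,*
$$c_p\rho_k\le\epsilon^{\rm lin}(n,K)\le C\rho_k.$$

*(b) For $0<\delta\le\delta_p$, with $k=\lceil n\log(1/\delta)\rceil$,*
$$c_p\rho_k\le\epsilon^{\rm app}(n,\delta)\le C\rho_k.$$
*The upper bound holds for all $0<\delta\le1/e$.*

*Proof* Both upper bounds follow from Lemmas 2 and 3. The lower bounds use one construction.

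Take $P$, $\epsilon$ and $\Phi$ from Lemma 4 for an integer $k'\ge2$. Suppose that $\Phi=\{\varphi_\eta\}$ can be indexed by a set $\Gamma$ in the ball of radius $1/2$ in $\mathbb R^{n-1}$, whose points are at mutual distance at least $\theta$, where $0<\theta\le1/2$. Let $Z_0$ be the unit ball, write $z=(x,y)\in\mathbb R^{n-1}\times\mathbb R$, and set
$$f=0,\qquad h(\eta,z,\xi)=2\eta^{\mathrm T}x-\|\eta\|^2-y+\tfrac12\theta^2\varphi_\eta(\xi).$$
On the event (9), choose $\eta$ with $\widetilde{\mathrm E}(\varphi_\eta)\le-\kappa$, and consider the point
$$z=\big(\eta,\ \|\eta\|^2-\tfrac12\kappa\theta^2\big)\in Z_0.$$
It satisfies the robust constraint with index $\eta$. For $\eta'\ne\eta$,
$$\widetilde{\mathrm E}(h(\eta',z,\cdot))\le-\|\eta-\eta'\|^2+\tfrac12\kappa\theta^2+\tfrac12\theta^2\le0.$$
So $z$ is feasible for (RP).

The true constraint with index $\eta$ takes the value $\kappa\theta^2/2$ at $z$, and its gradient has norm at most $\sqrt2$. The distance from $z$ to the feasible set of (SP) is therefore at least $\kappa\theta^2/(2\sqrt2)$. Consequently,
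$$(\mathrm F_\delta)\text{ fails with probability greater than }\beta\text{ if }\ \delta<\frac{\kappa\theta^2}{2\sqrt2}, \tag{12}$$
at a radius of at least $\rho_{k'}/(336p)$.

(a) Let $k'=\lfloor\log K/\log7\rfloor$, so that $k\le5\max\{n,k'\}$. If $k'>n$, place the indices on a segment with spacing $\theta=1/K$. Then (12) gives $\epsilon^{\rm lin}(n,K)\ge\rho_{k'}/(336p)$.

If $k'\le n$, take instead the function (7) in $n-1$ variables $x$. Impose the single constraint $\mathrm E_P[f(x,\xi)+y]\le0$ with $y\in[-1,1]$, and use a zero objective. True feasibility means $y\le0$. Whenever the ball misses $P$, some point with $y>0$ is feasible for (RP). Hence $\epsilon^{\rm lin}(n,K)\ge\rho_n$. In both cases, (8) completes the proof.

(b) Set $\delta_p=(\kappa/12)^2$, which is less than $e^{-16}$, and $\theta=\sqrt{3\delta/\kappa}\le1/2$. The condition in (12) is then satisfied. By comparing volumes, a maximal $\theta$-separated subset of the ball of radius $1/2$ in $\mathbb R^{n-1}$ has at least
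$$(2\theta)^{-(n-1)}=\Big(\frac\kappa{12\delta}\Big)^{(n-1)/2}\ge\delta^{-n/8}$$
points. We may therefore take $k'=\lfloor n\log(1/\delta)/16\rfloor\ge2$. Since $k\le25k'$, the claim follows from (12) and (8). ∎

Approximate feasibility becomes exact for decisions that have a small margin.

**Corollary 1** *Suppose that $(\mathrm F_\delta)$ holds for a convex program, and that the closed ball $B$ of radius $\delta$ around $z$, taken in the affine hull of $Z_0$, is feasible for (RP). Then $z$ is feasible for (SP), and $f(z)\le\sup_B\widetilde f_N$.*

*Proof* Let $S$ be the set of feasible points of (SP) with cost at most $\sup_B\widetilde f_N$. It is closed and convex, and every point of $B$ is within $\delta$ of it. If $z\notin S$, move from $z$ a distance $\delta$ directly away from its projection onto $S$. This gives a point of $B$ at distance greater than $\delta$ from $S$, a contradiction. ∎

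The last theorem of this section shows that convexity in Theorem 1 and the tolerance in Theorem 2(b) cannot be removed.

**Theorem 3** (*Necessity of coverage*) *For every distribution $P$ on a compact metric space $\Xi$, there exist*

*(a) a program in one variable, with $\Gamma=\emptyset$ and a Lipschitz objective that need not be convex, for which $(\mathrm V)$ holds if and only if the ball contains $P$;*

*(b) a linear program in two variables, with a countable compact $\Gamma$, a jointly continuous $h$ and a Slater point, for which $(\mathrm F_0)$ holds if and only if the ball contains $P$.*

*Proof* Let $\varphi_1,\varphi_2,\dots$ be uniformly dense in the set of 1-Lipschitz functions with $P$-mean zero. Then $|\varphi_j|\le D$. If the ball misses $P$, separation gives an index $j$ with $\widetilde{\mathrm E}(\varphi_j)<0$. It suffices to make the guarantees fail in this case.

(a) On $Z_0=[0,1]$, let $b_j(z)$ be the distance from $z$ to the complement of $(2^{-j},2^{1-j})$. Put $f(z,\xi)=\sum_jb_j(z)\varphi_j(\xi)$. Then $J^*=0$, while $\widetilde J_N^*<0$.

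(b) Let $Z_0=[0,1]^2$, $f=0$ and $\Gamma=\{0\}\cup\{2^{-j}:j\ge1\}$. Put $h(0,z,\xi)=-z_2$ and
$$h(\eta,z,\xi)=2\eta z_1-\eta^2-z_2+\frac{\eta^2}{8D}\varphi_j(\xi),\qquad\eta=2^{-j}.$$
Then $(0,1)$ is a Slater point. Suppose that $\widetilde{\mathrm E}(\varphi_j)<0$, and set
$$\eta=2^{-j},\qquad t=-\frac{\eta^2}{8D}\widetilde{\mathrm E}(\varphi_j)\in(0,\eta^2/8],\qquad z=(\eta,\eta^2-t).$$
At $z$, the constraint with index $\eta$ has robust value $0$ and true value $t>0$. Every other index $\eta'$ has robust value at most $-(\eta-\eta')^2+(\eta^2+\eta'^2)/8$. This is nonpositive because $|\eta-\eta'|\ge\max\{\eta,\eta'\}/2$. ∎

## 4 Explicit Radii

We now evaluate the radii for Euclidean data. Define
$$a(k)=\begin{cases}k^{1/2-p/m},&m>2p,\\ \log(1+k),&m=2p,\\ 1,&m<2p.\end{cases}$$

### 4.1 Bounded Supports

In this subsection, constants may depend on $m$ and $p$.

**Theorem 4** (*The cube*) *Let $\Xi=[0,1]^m$ and $\beta\le1/16$. For all $k\ge2$ and $N\ge1$,*
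$$\rho_k^p\le C\,\frac{a(\min\{k,N\})+\sqrt{\min\{L,N\}}}{\sqrt N}. \tag{13}$$
*If $m\ne2p$, the reverse inequality holds with another positive constant. In particular, for $m\ne2p$ and $n,L\le N$,*
$$\epsilon^{\rm val}(n)\asymp\Big(\frac nN\Big)^{\frac1{2p}}n^{-\frac1{\max\{m,2p\}}}+\Big(\frac LN\Big)^{\frac1{2p}}. \tag{14}$$

*Proof* Let $\mathcal D_\ell$ be the partition of $(-1,1]^m$ into $2^{m\ell}$ equal cubes. By [6, Lemma 5],
$$W_p^p(P,\widetilde P_N)\le C\sum_{\ell\ge1}2^{-p\ell}\sum_{A\in\mathcal D_\ell}|\widetilde P_N(A)-P(A)|.$$
The inner sum is at most $2$, and its mean is at most $\sum_A\sqrt{P(A)/N}$. If $P$ is supported on at most $k$ points, this mean is therefore at most $2\sqrt{\min\{2^{m\ell},k,N\}/N}$. Summing over $\ell$ and applying (2) gives (13).

For the reverse inequality, Lemma 1(a) supplies the term involving $L$. This settles the cases $m<2p$ and $N=1$. Otherwise put $k'=\min\{k,N\}\ge2$. The cube contains $k'$ points at mutual distance at least $k'^{-1/m}$, so Lemma 1(c) gives $\rho_k^p\ge k'^{1/2-p/m}/(48\sqrt N)$. Finally, (14) follows from Theorem 1. ∎

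For $m>2p$, the rate $N^{-1/m}$ is thus needed at a fixed confidence level only when $n$ is at least of the order of $N$. For $m<2p$, the order of the radius used in [2] cannot be improved, even for one variable.

### 4.2 Light-tailed Distributions

We now adopt the tail condition of [2,3].

**Theorem 5** (*Unbounded supports*) *Let $\Xi\subset\mathbb R^m$ be closed, and suppose that $\mathrm E_P[\exp(\gamma\|\xi\|^\alpha)]\le M$ for some $\alpha>p$ and $\gamma>0$. Let $\beta\le1/16$ and $L\le N$. There is a constant $C=C(m,p,\alpha,\gamma,M)$ such that any radius with*
$$\epsilon^p\ge C\,\frac{a(k)+\sqrt L}{\sqrt N} \tag{15}$$
*gives each of the following guarantees with probability at least $1-\beta$:*

*(a) $(\mathrm V)$ for a convex program, if $k=n+1$;*

*(b) $(\mathrm F_0)$ for a linear program with $K\ge1$ constraints, if $k=n+\log K$;*

*(c) $(\mathrm F_\delta)$ for a convex program with $Z_0$ in the unit ball, if $0<\delta\le1/e$ and $k=n\log(1/\delta)$.*

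*Proof* The function $a$ is nondecreasing and satisfies $a(2k)\le2a(k)$. By Lemma 3, it is therefore enough to show that (15) is $(n,K)$-dominating when $k=\lceil n+1+\log K\rceil$. Fix a union $\mathcal V$ as in (3).

Let $\Xi_j=\Xi\cap\{\|\xi\|\le2^j\}$, $B_0=\Xi_0$ and $B_j=\Xi_j\setminus\Xi_{j-1}$ for $j\ge1$. Write $\pi_j=P(B_j)$ and omit the indices with $\pi_j=0$. Put
$$P_j=P(\cdot\mid B_j),\qquad\widetilde\pi_j=\widetilde P_N(B_j),\qquad\beta_j=2^{-j-3}\beta,\qquad L_j=\log(1/\beta_j).$$
The tail condition and Markov's inequality imply
$$\sum_j2^{jp}\sqrt{(j+1)\pi_j}\le C. \tag{16}$$

Condition on which set $B_j$ contains each sample. The samples in $B_j$ are then independent with law $P_j$. If $\widetilde\pi_j>0$, apply Lemma 2 on the compact space $\Xi_j$ at level $\beta_j$, and bound its radius by (13) after rescaling. The case where $\Xi_j$ is a single point is trivial.

Outside an event of probability at most $\sum_j\beta_j\le\beta/4$, we obtain the following for all such $j$, all $v\in\mathcal V$ and all $\zeta>0$. There is a distribution $Q_j$ on $\Xi_j$ with $\mathrm E_{Q_j}[v]\ge\mathrm E_{P_j}[v]-\zeta$, whose distance from the empirical distribution of the samples in $B_j$ is at most $\epsilon_j$, where
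$$\epsilon_j^p=C2^{jp}\,\frac{a(k)+\sqrt{L_j}}{\sqrt{N\widetilde\pi_j}}.$$

Set $Q_j=P_j$ if $\widetilde\pi_j=0$, and let $Q=\sum_j\pi_jQ_j$. Then $Q\in\mathcal P_p(\Xi)$ and $\mathrm E_Q[v]\ge\mathrm E_P[v]-\zeta$. Couple mass $\min\{\pi_j,\widetilde\pi_j\}$ within each index $j$, and couple the remaining mass arbitrarily. Since $\|x-y\|^p\le2^{p-1}(\|x\|^p+\|y\|^p)$,
$$W_p^p(\widetilde P_N,Q)\le\sum_{j:\,\widetilde\pi_j>0}\min\{\pi_j,\widetilde\pi_j\}\epsilon_j^p+2^{p-1}\sum_j2^{jp}|\widetilde\pi_j-\pi_j|.$$
By $\min\{\pi_j,\widetilde\pi_j\}\le\sqrt{\pi_j\widetilde\pi_j}$ and (16), the first sum is at most $C(a(k)+\sqrt L)/\sqrt N$.

For the second sum, put $\omega=\sum_j2^{jp}\mathbf 1_{B_j}\le1+2^p\|\xi\|^p$. Then
$$\sum_j2^{jp}|\widetilde\pi_j-\pi_j|=\int\omega\,d(\widetilde P_N-P)+2\sum_j2^{jp}(\pi_j-\widetilde\pi_j)_+.$$
The variable $\omega(\xi)$ is sub-exponential and $L\le N$. By Bernstein's inequality [19, Sect. 2.8], the integral is at most $C\sqrt{L/N}$ with probability at least $1-\beta/2$.

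The Chernoff bound for the lower binomial tail gives $\pi_j-\widetilde\pi_j\le\sqrt{2\pi_jL_j/N}$ for all $j$ with probability at least $1-\beta/4$. By (16), the last sum is then also at most $C\sqrt{L/N}$. The three exceptional events have total probability at most $\beta$. Outside them $Q$ lies in the ball, and letting $\zeta\downarrow0$ gives (3). ∎

### 4.3 Portfolio Optimization with Dominance Constraints

Suppose that the returns $r(\xi)\in\mathbb R^n$ of $n\ge2$ assets and the benchmark return $Y(\xi)$ are bounded Borel functions of risk factors $\xi\in[0,1]^m$, where $m\ge3$. The portfolio model of [1] is problem (SP) on the unit simplex with
$$f(z,\xi)=-z^{\mathrm T}r(\xi),\qquad h(\eta,z,\xi)=(\eta-z^{\mathrm T}r(\xi))_+-(\eta-Y(\xi))_+,\qquad\eta\in\mathbb R.$$
It is convex and has uncountably many constraints. It has no Slater point, because $h$ vanishes identically for very negative $\eta$.

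Theorems 1, 2 and 4 nevertheless apply. For $p=1$ and $N\ge3$, the radii
$$C\,\frac{n^{1/2-1/m}+\sqrt L}{\sqrt N}\qquad\text{and}\qquad C\,\frac{(n\log N)^{1/2-1/m}+\sqrt L}{\sqrt N}$$
are safe for $(\mathrm V)$ and $(\mathrm F_{1/N})$, respectively, where $C$ depends only on $m$.

Now fix $n$ and take $\beta=N^{-2}$. By the Borel–Cantelli lemma, both guarantees hold almost surely for all large $N$ with a radius of order $\sqrt{\log N/N}$. The coverage argument of [2] uses the order $(\log N/N)^{1/m}$ at the same confidence levels.

## 5 Conclusion

We determined the order of the smallest Wasserstein radius that is safe uniformly over distributions on a compact support and over convex programs with $n$ variables. For the optimal value, it is the radius needed to cover distributions with $n+1$ atoms, whatever the number of constraints. For $n\ge2$, exact feasibility for $K$ linear constraints raises the number of atoms to $n+\log K$, and feasibility within a small distance $\delta$ raises it to $n\log(1/\delta)$. Without convexity, or for exact feasibility with infinitely many constraints, the ball must in general contain the true distribution.

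These are worst-case statements about deterministic radii, and we have not optimized the constants. For $m=2p$, Theorems 1 and 2 remain two-sided, but (13) evaluates $\rho_k$ only up to a logarithmic factor. A natural next question is whether a radius computed from the data can adapt to a favourable distribution while keeping the same dependence on $n$.
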